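# Low-rank plus Sparse Tensor Estimation under Arbitrary Noise by Dithered Residual Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an order-$m$, dimension-$d$ tensor of low Tucker rank, observed with slice-wise sparse corruptions and i.i.d. noise. The noise law is arbitrary: it need not have moments, symmetry or a density, and it may change with $d$. We identify a scalar profile, a robust form of smoothed Fisher information, that gives both the signal strength needed for efficient estimation and the attainable error. A polynomial-time algorithm attains both without a warm start, and a variant learns its score function from the data. For every noise law, we prove lower bounds in the low coordinate degree framework that match up to polylogarithmic factors at polylogarithmic rank. In particular, no fixed noise law is harder than the Gaussian by more than logarithmic factors, and many are polynomially easier. Under uniform or exponential noise, the singular value threshold drops from $d^{m/4}$ to polylogarithmic for every $m$, and the entrywise error drops from $d^{-(m-1)/2}$ to $d^{-(m-1)}$.

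## 1 Introduction

Trade flows, multi-layer networks and imaging studies produce multi-way arrays, which are commonly modelled as a low-rank tensor $\mathcal T^*$ plus noise. The Gaussian case is well understood (Zhang and Xia, 2018). If the entries of $\mathcal T^*\in\mathbb R^{d\times\cdots\times d}$ have size $\theta$, efficient algorithms succeed once $\theta$ exceeds $d^{-m/4}$. Their error is then $d^{-(m-1)/2}$ per entry.

Real noise is seldom Gaussian. Cai, Li and Xia (2021) added a corruption tensor $\mathcal S^*$ that is sparse on every slice, and treated heavy tails as a special case of such corruption. Their bounds are polynomially worse than the Gaussian ones when the tails are heavy. Later work recovered the Gaussian threshold or rate under conditions on moments, density or symmetry (Ding et al., 2020; Auddy and Yuan, 2022; d'Orsi et al., 2023; Shen and Xia, 2023). For smooth densities, Fisher information is known to replace the inverse variance (Perry et al., 2018; Montanari et al., 2018; Kunisky, 2024).

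These results do not say what a given noise law costs in general. Fisher information is infinite for uniform, exponential and discrete noise. It is also infinite for noise that leaves some entries untouched, which is the original setting of robust PCA.

We answer this question for every noise law. Section 2 defines a profile $\Phi(s,n)$, the signal-to-noise ratio with which $n$ corrupted observations, blurred at scale $s$, reveal a shift of size $s$. Up to polylogarithmic factors in scales and levels, our upper and lower bounds both place the efficiently attainable entrywise error at

$$
\varepsilon=\begin{cases}\theta,&\Phi(\theta,d^{m/2})<1,\\ \sup\{s\le\theta:\ \Phi(s,d^{m-1})<1\},&\text{otherwise.}\end{cases}\tag{1.1}
$$

An algorithm can start if the scale of the signal is visible from $d^{m/2}$ observations. It then descends through the scales until it meets one that is invisible from a single slice.

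### 1.1 Our Contributions

We first give a polynomial-time algorithm attaining (1.1) (Theorem 4.1). It adds Gaussian dither to the residuals, records which of them fall in a well-chosen window, and halves the entrywise error in each round. Windows made of at most $d$ intervals can be learned without knowing the noise law.

We then prove that both barriers in (1.1) hold for every noise law and corruption level, in the low coordinate degree framework (Theorem 4.2). The usual second moment method is unavailable, because translates of the noise law may be mutually singular. We obtain the required regularity from the signal instead. Specifically, we construct a random low-rank tensor whose entries are locally smooth and whose dependencies are those of a random $m$-XOR system.

Table 1 lists some consequences. The last three rows need no knowledge of the noise law.

| Method | Noise | Signal size $\theta$ | Error per entry |
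|---|---|---|---|
| Cai et al. (2021) | sub-Gaussian | $d^{-m/4}+\sqrt\alpha$ | $d^{-(m-1)/2}+\sqrt\alpha$ |
| Cai et al. (2021) | symmetric, tail index $\vartheta>2$, $\alpha=0$ | $d^{-m/4+(m-1)/\vartheta}$ | $d^{-(m-1)/2+(m-1)/\vartheta}$ |
| **This paper** | any fixed law | $d^{-m/4}+\alpha$ | $d^{-(m-1)/2}+\alpha$ |
| **This paper** | uniform, exponential | $d^{-m/2}+\alpha$ | $d^{-(m-1)}+\alpha$ |
| **This paper** | Gamma with shape $\beta\le1$ | $(d^{-m/2}+\alpha)^{1/\beta}$ | $(d^{-(m-1)}+\alpha)^{1/\beta}$ |

*Table 1: Here $\alpha$ is the corrupted fraction of a slice. Logarithms and powers of the rank, spikiness and condition number are omitted.*

### 1.2 Notations and Preliminaries of Tensor

The order $m\ge2$ is fixed, and $C,c>0$ denote constants depending only on $m$. Put $N=d^m$ and $\ell=\log d$. Entries are indexed by $\omega\in[d]^m$, and a slice is obtained by fixing one coordinate of $\omega$. We write $\mathcal M_j$ for the $j$-th matricization, $\times_j$ for the mode-$j$ product and $\lambda_r$ for the $r$-th singular value.

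The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_{2,\infty}$ is the largest row norm. The symbol $\mathbf 1$ denotes an all-ones vector or tensor, and $G$ is a standard normal variable independent of everything else. The symbols $\lesssim$ and $\ll$ allow factors polynomial in $\ell$ and in the parameter $\nu$ below.

## 2 Low-rank plus Sparse Tensor Model with Arbitrary Noise

We observe $\mathcal Y=\mathcal T^*+\mathcal S^*+\mathcal Z$. Let $F$ be any probability measure on $\mathbb R$, and let $\alpha\in[0,1]$.

**Assumption 1.** The pairs $(\mathcal S^*_\omega,\mathcal Z_\omega)$ are independent across $\omega$, and $\mathcal Z_\omega\sim F$. The probabilities $\alpha_\omega=\mathbb P(\mathcal S^*_\omega\ne0)$ average to at most $\alpha$ over every slice.

The corruption $\mathcal S^*_\omega$ may have any size and may depend on $\mathcal T^*$ and $\mathcal Z_\omega$. This covers the deterministic class $\mathbb S_\alpha$ of Cai et al. (2021), as well as Huber contamination.

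**Assumption 2.** The signal lies in the class $\mathbb U(\theta,\nu)$ of nonzero tensors satisfying

$$\|\mathcal T\|_\infty\le\theta,\qquad \lambda_{r_j}(\mathcal M_j(\mathcal T))\ge\theta\sqrt N/\nu\quad\text{for all }j,\ \text{where } r_j=\operatorname{rank}\mathcal M_j(\mathcal T).$$

A tensor with spikiness $\mu_1$, condition number $\kappa_0$ and ranks at most $\bar r$ belongs to this class with $\theta=\|\mathcal T\|_\infty$ and $\nu=\mu_1\kappa_0\sqrt{\bar r}$. Conversely, membership forces $r_j\le\nu^2$, and the rows of the singular vector matrices have norm at most $\nu/\sqrt d$.

When $F$ is unknown, a constant can be moved between signal and noise. We then use the subclass $\mathbb U^\circ(\theta,\nu)$ in which the bound on $\lambda_{r_j}$ still holds after every mode is multiplied by the centering matrix $\mathbf I-\mathbf 1\mathbf 1^\top/d$.

*The profile.* Let $Z\sim F$ and $s>0$. For a Borel set $A$ of positive Lebesgue measure, called a *window*, put

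$$p_A(t)=\mathbb P\big(Z+s(t+G)\in A\big),\qquad\text{so that}\qquad p_A'(0)=\mathbb E\big[G\,1\{Z+sG\in A\}\big].$$

Define

$$\Phi(s,n)=\sup_A\frac{|p_A'(0)|}{\alpha+\sqrt{p_A(0)/n}}.\tag{2.1}$$

The numerator is the response of the window's frequency to a shift. The denominator is the corruption bias plus the sampling error. Let $\Phi^\circ(s,n)$ be the same supremum over unions of at most $d$ intervals.

If $f_s$ is the density of $Z+sG$, then Cauchy–Schwarz gives

$$\Phi(s,n)^2\le ns^2\int (f_s')^2/f_s\le n.\tag{2.2}$$

For $\alpha=0$, the first inequality is tight up to a logarithm by Lemma 7.1. Thus $\Phi$ is a robust version of the smoothed Fisher information used by Gupta et al. (2022) for location estimation.

## 3 Estimating by Dithered Residual Counting

Fix $\delta=c_m\nu^{-3m}$ and $L\ge C_m\nu^{6m}\ell^3$, with $c_m$ small and then $C_m$ large. A *fold of rate $q$* contains each entry not used so far, independently with probability $q$.

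### 3.1 Window Scores

The first routine estimates $\mathcal T^*-\hat{\mathcal T}$ with little bias, given a bound $\epsilon$ on its entries.

**Algorithm 1 (window score).** *Input:* $\hat{\mathcal T},\epsilon,n,q$.

1. Put $s=L\epsilon$ and $R_\omega=\mathcal Y_\omega-\hat{\mathcal T}_\omega+sG_\omega$, with fresh standard normals $G_\omega$.
2. *If $F$ is known,* halt when $\Phi(s,n)<L^2$. Otherwise take a window $A$ attaining at least half the supremum in (2.1), and set $\hat p=p_A(0)$ and $\hat b=p_A'(0)$.
3. *If $F$ is unknown,* draw a fold of rate $q$ from the $N_1$ unused entries. Let $\hat p_A$ and $\hat b_A$ be the sums of $1\{R_\omega\in A\}$ and $G_\omega1\{R_\omega\in A\}$ over this fold, divided by $qN_1$. Compute
$$\hat\Phi=\max_A\frac{|\hat b_A|}{\alpha+\sqrt{\hat p_A/n}+L/n}\tag{3.1}$$
over unions of at most $d$ closed intervals whose endpoints are residuals in the fold. Halt when $\hat\Phi<L^2$. Otherwise take the maximizer $A$, with $\hat p=\hat p_A$ and $\hat b=\hat b_A$.
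4. Draw a new fold $\Omega$ of rate $q$ and output
$$\mathcal X_\omega=1\{\omega\in\Omega\}\,\frac{s}{q\hat b}\big(1\{R_\omega\in A\}-\hat p\big).$$

To solve (3.1), sort the residuals. Dynamic programming then finds, for each count, the extreme values of $\sum G_\omega$ over unions of at most $d$ runs. When $F$ is known, the windows and the numbers $\hat p,\hat b$ are fixed in advance, and a membership test counts as one operation.

Predicting artificial noise from its sum with the data is the principle of denoising score matching (Vincent, 2011). Interval counts were used for adaptive location estimation by Compton and Valiant (2025).

### 3.2 Initialization and Retraction

We start from the sum-of-squares relaxation used by Allen et al. (2015) and Barak and Moitra (2016). Consider linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $2m$ in $\mathbf x_1,\dots,\mathbf x_m\in\{\pm1\}^d$. Require $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le m$. Let $\mathbb K$ be the set of all tensors $\tilde{\mathbb E}[\mathbf x_1\otimes\cdots\otimes\mathbf x_m]$.

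The set $\mathbb K$ is convex and symmetric, and contains every rank-one tensor with factors in $[-1,1]^d$. The norm $\|\mathcal X\|_{\mathbb K}=\sup_{\mathcal K\in\mathbb K}\langle\mathcal X,\mathcal K\rangle$ is the value of a semidefinite program, and $\|\mathcal X\|_{\mathbb K}\le\|\mathcal X\|_1$.

For the retraction, fix matrices $\mathbf V_j\in\mathbb R^{d\times r_j}$ and define

$$\mathbf K_j(\mathcal W)=\mathcal M_j\big(\mathcal W\times_{k\ne j}\mathbf V_k^\top\big),\qquad \mathcal C=\mathcal W\times_{k=1}^m\mathbf V_k^\top,\qquad \mathsf R(\mathcal W)=\mathcal C\times_{j=1}^m\big(\mathbf K_j(\mathcal W)\mathcal M_j(\mathcal C)^\dagger\big).$$

This is the multi-way projection formula of Caiafa and Cichocki (2015). Let $\boldsymbol\Pi=\mathbf I$ if $F$ is known, and $\boldsymbol\Pi=\mathbf I-\mathbf 1\mathbf 1^\top/d$ otherwise.

**Algorithm 2 (final algorithm).** *Input:* $\theta,\nu,\alpha$ and a maximal number of rounds $1\le J\le d^{m-1}$.

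1. Obtain $\mathcal X$ from Algorithm 1 with input $(0,\theta,d^{m/2},\delta/8)$.
2. Find $\tilde{\mathcal T}\in2\nu^{2m}\theta\,\mathbb K$ minimizing $\|\mathcal X-\tilde{\mathcal T}\|_{\mathbb K}$ to within $\delta\theta N$.
3. Take the left singular vectors of $\mathcal M_j(\tilde{\mathcal T}\times_{k=1}^m\boldsymbol\Pi)$ with singular values above $\theta\sqrt N/(2\nu)$. Shrink the rows of this matrix to norm at most $2\nu/\sqrt d$, and multiply it by $\boldsymbol\Pi/\sqrt d$ to get $\mathbf V_j$.
4. Put $\hat{\mathcal T}_0=0$. For $i=0,\dots,J-1$, obtain $\mathcal X$ from Algorithm 1 with input $(\hat{\mathcal T}_i,2^{-i}\theta,d^{m-1}/J,\delta/(8J))$, and set $\hat{\mathcal T}_{i+1}=\mathsf R(\hat{\mathcal T}_i+\mathcal X)$.

Stop as soon as a call halts. The output $\hat{\mathcal T}$ is the last iterate, or zero if there is none.

## 4 General Convergence Guarantees and Computational Limits

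**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold and $F$ is known. Let $0\le l\le J$, and assume*

*(a) Signal strength: $\Phi(L\theta,d^{m/2})\ge L^3$;*

*(b) Informative scales: $\Phi(2^{-i}L\theta,\ d^{m-1}/J)\ge L^3$ for all $0\le i<l$.*

*Then Algorithm 2 runs in polynomial time and, with probability at least $1-d^{-2}$,*

$$\|\hat{\mathcal T}-\mathcal T^*\|_\infty\le2^{-l}\theta.$$

*The same holds for unknown $F$ if $\mathcal T^*\in\mathbb U^\circ(\theta,\nu)$ and $\Phi$ is replaced by $\Phi^\circ$.*

The algorithm needs neither the ranks nor $l$.

For the converse, say that a function has *coordinate degree* at most $D$ if it is a sum of square-integrable functions of at most $D$ entries each (Hopkins, 2018; Kunisky, 2024). This includes degree-$D$ polynomials applied after arbitrary entrywise transformations.

**Theorem 4.2.** *Let $d\to\infty$, with $F,\alpha,\theta$ depending on $d$ in any way. Let $D$ be a multiple of $3$ with $\ell^2\le D\le d^{1/40}$, and let $\nu\ge D^{14}$. Assume one of the following.*

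*(a) Weak signal: $s=\theta/D^8$ and $\Phi(s,d^{m/2})\le D^{-m-13}$.*

*(b) One uninformative scale: $0<s\le\theta/D^8$ and $\Phi(s,d^{m-1})\le D^{-m-13}$.*

*Then the planted law $\mathbb P$ constructed in Section 6.2, and the product $\mathbb Q$ of its marginals, have two properties.*

*(i) Uniformly over functions $g$ of coordinate degree at most $D$,*

$$|\mathbb E_{\mathbb P}g-\mathbb E_{\mathbb Q}g|\le o(1)\Big(\sqrt{\operatorname{Var}_{\mathbb P}g}+\sqrt{\operatorname{Var}_{\mathbb Q}g}\Big).\tag{4.1}$$

*(ii) Suppose an estimator, which may know $F$, attains $\|\hat{\mathcal T}-\mathcal T^*\|_{\rm F}\le s\sqrt N$ with probability at least $0.9$ for all $\mathcal T^*\in\mathbb U^\circ(\theta,\nu)$ under Assumption 1. Then two calls to it give a test of $\mathbb Q$ against $\mathbb P$ with size $o(1)$ and power at least $0.8-o(1)$. The test otherwise uses only polynomial-time linear algebra and random variables independent of its input.*

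*Remarks on the conditions.* When $\nu$, $D$ and $J$ are polylogarithmic, the two theorems match up to polylogarithmic factors in scale and level. This is the precise meaning of (1.1). The upper bound is entrywise, while the lower bound concerns the weaker root-mean-square loss.

Both parts of Theorem 4.2 are unconditional. Passing from (4.1) to hardness for all polynomial-time algorithms is the low-degree heuristic, which has known exceptions (Zadik et al., 2022; Jia and Vijayaraghavan, 2026). The hard instances have rank of order $D^{12}$, and we claim no converse at bounded rank. There, algebraic methods can help: in a rank-one matrix, vanishing $2\times2$ minors expose noiseless entries. Finally, $\Phi^\circ$ can be smaller than $\Phi$ for laws whose informative windows need more than $d$ intervals.

## 5 Applications

Throughout this section, Assumption 1 holds, $\mathcal T^*\in\mathbb U^\circ(\theta,\nu)$, and $F$ is unknown. We use the identity $p'_{[x,y]}(0)=s(f_s(x)-f_s(y))$.

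Statistical optimality follows from a standard two-point argument. Let $F_t$ be the translate of $F$ by $t\in(0,\theta/2]$. Take $(\theta/2)\mathbf u^{\otimes m}$, where $\mathbf u$ has alternating signs, and increase the magnitudes on one slice by $t$. Both tensors lie in $\mathbb U^\circ(\theta,3)$ for large $d$. Hence no estimator has entrywise error below $t/2$ with probability $0.9$ if

$$\int\big(\sqrt{dF}-\sqrt{dF_t}\big)^2\le\tfrac18d^{-(m-1)}\qquad\text{or}\qquad \operatorname{TV}(F,F_t)\le\alpha.\tag{5.1}$$

In the first case the two data laws are within total variation $8^{-1/2}$. In the second, corruption can make them equal.

### 5.1 Tensor Robust PCA without Moments or Symmetry

**Corollary 5.1.** *Suppose $F$ gives mass at least $p_0$ to some interval of length $\sigma\ge0$. Put $\varrho_0=\alpha+d^{-m/4}$ and $\varrho_1=\alpha+\sqrt{J/d^{m-1}}$. If $p_0\ge8L^3\max\{\varrho_0,\varrho_1\}$ and $\theta\ge8L^2\sigma\varrho_0/p_0$, then with probability at least $1-d^{-2}$,*

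$$\|\hat{\mathcal T}-\mathcal T^*\|_\infty\le\max\{2^{-J}\theta,\ 8L^2\sigma\varrho_1/p_0\}.$$

*Proof.* We have $\sup f_s\ge p_0/(4(\sigma+s))$. A half-line therefore gives

$$\Phi^\circ(s,n)\ge \frac{p_0\min\{1,s/\sigma\}}{8(\alpha+n^{-1/2})}.$$

Apply Theorem 4.1. ∎

This covers, for instance, skewed noise without a mean. With $\sigma=0$, it gives geometric convergence at any signal strength when only a fraction $p_0\gg d^{-m/4}+\alpha$ of randomly located entries is noiseless.

If $F$ has finite Fisher information $I$, then $|p_A'(0)|\le s\sqrt{Ip_A(0)}$, so $\Phi(s,n)\le s\sqrt I/(\alpha+n^{-1/2})$. For such laws, including Gaussian, Student and Cauchy noise, Theorem 4.2(a) matches the threshold and (5.1) matches the rate.

### 5.2 Tensor Robust PCA with an Edge in the Noise

**Corollary 5.2.** *Suppose $F([a,\infty))=1$ and $F([a,a+t])\ge c_1t^\beta$ for $0<t\le1$, where $c_1,\beta>0$. Put $\varrho_0=CL^6(\alpha+d^{-m/2})/c_1$ and $\varrho_1=CL^6(\alpha+J/d^{m-1})/c_1$. If $\varrho_0,\varrho_1\le1$ and $\theta\ge\varrho_0^{1/\beta}$, then with probability at least $1-d^{-2}$,*

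$$\|\hat{\mathcal T}-\mathcal T^*\|_\infty\le\max\{2^{-J}\theta,\ \varrho_1^{1/\beta}\}.$$

*Proof.* Take $A=(-\infty,a]$ and $b=|p_A'(0)|=sf_s(a)$. Then $b\ge cc_1\min\{s,1\}^\beta$. The Gaussian Mills ratio gives $p_A(0)\le2b$. Hence $\Phi^\circ(s,n)\ge b/(\alpha+\sqrt{2b/n})$, and Theorem 4.1 applies. ∎

Consider uniform or exponential noise ($\beta=1$), or Gamma noise of shape $\beta\le1$. Then $\operatorname{TV}(F,F_t)=O(|t|^\beta)$, so (5.1) matches the rate. Moreover, every window satisfies

$$b=|p_A'(0)|\le\mathbb E\big[|G|\operatorname{TV}(F,F_{sG})\big]=O(s^\beta).$$

By (7.1) below and $p_A(0)\ge b^2$, we also have $b^2/p_A(0)\le2b\sqrt{\log(1/b)}$. For $s\le1$, the profile $\Phi(s,n)$ is therefore at most a constant times $\min\{s^\beta/\alpha,\sqrt{ns^\beta\log(e/s)}\}$. So Theorem 4.2(a) matches the threshold.

For $\beta=1$ and $\alpha=0$, polylogarithmic singular values suffice at every order, and the Frobenius error is $\lesssim d^{1-m/2}$. Under Gaussian noise of the same variance, these quantities are $d^{m/4}$ and $d^{1/2}$.

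### 5.3 Noise with Two Scales

The profile need not be monotone, so a stronger signal can be harder. Let $\alpha=0$ and $F=p_0\delta_0+(1-p_0){\rm N}(0,1)$, with $p_0\le1/2$. For $s\le1$,

$$\Phi^\circ(s,n)^2\asymp\Phi(s,n)^2\asymp n\Big(s^2+\frac{p_0^2}{s+p_0}\Big).$$

The windows $[0,\infty)$ and $[0,s]$ give the lower bound. For the upper bound, use (2.2) and bound $f_s$ below by either of its two components.

Take $p_0=d^{-a}$ with $3m/8<a<m/2$. Theorem 4.1 gives accurate estimation when $\theta\ll d^{m/2-2a}$ or $\theta\gg d^{-m/4}$. Between these two scales, Theorem 4.2(a) applies.

The obstruction in the middle range is not statistical. Put $\varrho=d^{-2m}$ and take an entrywise $\varrho$-net of $\mathbb U(\theta,\nu)$, whose log-cardinality is $\lesssim d$. Choose the element with the most residuals in $[-\varrho,\varrho]$. The element nearest to $\mathcal T^*$ has expected count at least $p_0N$. An element that errs by more than $\varrho$ on a fraction $x$ of entries has expected count at most $(p_0(1-x)+\varrho)N$. Bernstein's inequality and a union bound give $x\lesssim(p_0d^{m-1})^{-1/2}$ for the chosen element. Its root-mean-square error is thus polynomially smaller than $\theta$.

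*Comparison with existing literature.* The closest general lower bound is due to Kunisky (2024). It concerns regular channels and requires square-integrable likelihood ratios between translates. Montanari et al. (2018) adapt to unknown smooth densities in matrix denoising and obtain sharp constants, which we do not. Perry et al. (2018) observed that discrete noise can be subtracted exactly.

The threshold $d^{-m/4}/p_0$ was obtained by d'Orsi et al. (2023) for rank one and symmetric noise, which they allow to be non-identically distributed. Shen and Xia (2023) obtained the linear dependence on $\alpha$ under conditions on the noise density. Diakonikolas et al. (2025) proved a statistical query bound for linear regression with a particular discrete Gaussian noise. Their observation that fine structure in the noise can be invisible to efficient algorithms is a precursor of Theorem 4.2(b).

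## References

- Allen, S., O'Donnell, R. and Witmer, D. (2015). How to refute a random CSP. *FOCS*.
- Auddy, A. and Yuan, M. (2022). On estimating rank-one spiked tensors in the presence of heavy tailed errors. *IEEE Trans. Inform. Theory*.
- Bandeira, A., El Alaoui, A., Hopkins, S., Schramm, T., Wein, A. and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*.
- Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.
- Cai, J.-F., Li, J. and Xia, D. (2021). Generalized low-rank plus sparse tensor estimation by fast Riemannian optimization. arXiv:2103.08895.
- Caiafa, C. and Cichocki, A. (2015). Stable, robust, and super fast reconstruction of tensors using multi-way projections. *IEEE Trans. Signal Process.*
- Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. Preprint.
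- Diakonikolas, I., Gao, C., Kane, D., Lafferty, J. and Pensia, A. (2025). Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665.
- Ding, J., Hopkins, S. and Steurer, D. (2020). Estimating rank-one spikes from heavy-tailed noise via self-avoiding walks. arXiv:2008.13735.
- d'Orsi, T., Nasser, R., Novikov, G. and Steurer, D. (2023). Higher degree sum-of-squares relaxations robust against oblivious outliers. *SODA*; arXiv:2211.07327.
- Gupta, S., Lee, J., Price, E. and Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. *NeurIPS*.
- Hopkins, S. (2018). *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University.
- Jia, H. and Vijayaraghavan, A. (2026). Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
- Kunisky, D. (2024). Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862.
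- Montanari, A., Ruan, F. and Yan, J. (2018). Adapting to unknown noise distribution in matrix denoising. arXiv:1810.02954.
- Perry, A., Wein, A., Bandeira, A. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. arXiv:1807.00891.
- Richter, W. (1957). Local limit theorems for large deviations. *Theory Probab. Appl.*
- Shen, Y. and Xia, D. (2023). Quantile and pseudo-Huber tensor decomposition. arXiv:2309.02698.
- Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Computation*.
- Zadik, I., Song, M. J., Wein, A. and Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. *COLT*.
- Zhang, A. and Xia, D. (2018). Tensor SVD: Statistical and computational limits. *IEEE Trans. Inform. Theory*.

---

**SUPPLEMENTARY MATERIAL**

## 6 Proofs of Theorems

### 6.1 Proof of Theorem 4.1

"With high probability" means with conditional failure probability at most $d^{-m-4}$. There are $O(d^{m-1})$ such statements, so a union bound gives the claimed probability. We repeatedly use $L\ge C\ell^3/\delta^2$.

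Each entry is used with probability at most $\delta/2$, independently of the others. Condition (a) and (2.2) give $d^{m/2}\ge L^6$. Hence, with high probability, at most a fraction $\delta$ of any slice is ever used.

**Step 1: calibrating the score.** Consider a call of Algorithm 1 with $\|\hat{\mathcal T}-\mathcal T^*\|_\infty\le\epsilon$. Condition on everything used in earlier calls. The unused entries remain independent. Put $u_\omega=(\mathcal T^*-\hat{\mathcal T})_\omega/s$, so that $|u_\omega|\le1/L$. In every call, $qd^{m-1}\ge\delta n/8$.

We claim the following with high probability. The call does not halt if the relevant profile is at least $L^3$. Whenever it does not halt, there is $c_0\in[-\epsilon,\epsilon]$, equal to zero for known $F$, such that

$$\Big|\frac{s(p_A(u)-\hat p)}{\hat b}-(su-c_0)\Big|\le\delta\epsilon\qquad\text{for }|u|\le1/L.\tag{6.1}$$

Moreover, $p_*=\max\{\hat p,\sup_{|u|\le1/L}p_A(u)\}$ satisfies $p_*\le2$ and

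$$\alpha+\sqrt{p_*/n}\le C|\hat b|/L^2,\qquad |\hat b|\le C\sqrt\ell\,p_*.\tag{6.2}$$

Note that (6.2) implies $\alpha\le p_*$ and $np_*\ge1$. Hence also $1/n\le C|\hat b|/L^2$.

For known $F$, the claim follows from Lemma 7.2 with $t_0=0$.

For unknown $F$, let $\bar p_A$ and $\bar b_A$ be the averages of $p_A(u_\omega)$ and $p_A'(u_\omega)$ over the unused entries. Put

$$e_A=\alpha+\sqrt{\bar p_A/n}+L/n,\qquad \Delta=\ell/(\delta n).$$

Fix a window $A^*$ attaining at least $\Phi^\circ/2$. Its empirical statistics coincide with those of a candidate in (3.1), where the empty union is allowed.

A candidate is specified by at most $2d$ indices. Condition on the variables at these indices and apply Bernstein's inequality to the other summands, truncating $G_\omega$ at $C\sqrt\ell$. Corruption changes the mean of $\hat p_A$ or $\hat b_A$ by at most $2\alpha$. There are at most $e^{Cd\ell}$ choices of indices, and $d\ell/(qN_1)\le C\Delta$. So, simultaneously for $A^*$ and all candidates,

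$$|\hat p_A-\bar p_A|+\ell^{-1/2}|\hat b_A-\bar b_A|\le C\big(\alpha+\sqrt{\bar p_A\Delta}+\Delta\big).$$

It follows that the denominator in (3.1) is within a constant factor of $e_A$, and that

$$|\hat p_A-\bar p_A|+|\hat b_A-\bar b_A|\le C\ell\delta^{-1/2}e_A.\tag{6.3}$$

The class of windows is translation invariant, so Jensen's inequality gives $|\bar b_A|\le\Phi^\circ e_A$. Hence $\hat\Phi\le C\Phi^\circ+L$, and a call that does not halt has $\Phi^\circ\ge cL^2$. Assume this inequality from now on.

Lemma 7.2, applied to $A^*$, gives

$$|\bar b_{A^*}|\ge\tfrac12|p'_{A^*}(0)|,\qquad \bar p_{A^*}\le2p_{A^*}(0),\qquad \sqrt{np_{A^*}(0)}\ge c\Phi^\circ/\sqrt\ell\ge L.$$

Therefore $|\bar b_{A^*}|\ge c\Phi^\circ e_{A^*}$ and $\hat\Phi\ge c\Phi^\circ$. In particular, the call does not halt if $\Phi^\circ\ge L^3$.

By (6.3), the maximizer $A$ satisfies $|\bar b_A|\ge c\Phi^\circ e_A$. By Jensen's inequality, some $t_0=u_\omega$ then satisfies the hypothesis of Lemma 7.2 with $K=C$. For $|u|\le1/L$, that lemma yields $p_A(u)\asymp\bar p_A$, $|\bar b_A|\le C\sqrt\ell\,\bar p_A$, and

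$$p_A(u)-\bar p_A=\bar b_A(u-\bar u)+O\big(\ell^{5/2}L^{-2}|\bar b_A|\big),$$

where $\bar u$ is the average of the unused $u_\omega$. The errors in (6.3) are at most $C\ell\delta^{-1/2}L^{-2}|\bar b_A|$. This proves (6.1) with $c_0=s\bar u$, and also (6.2).

In the next two steps we condition on the selected window as well.

**Step 2: the initialization.** Here $n=d^{m/2}$, $q=\delta/8$ and $s=L\theta$. Let $\mathcal X^0$ be the score computed with the same window, fold and dither, but with $\mathcal S^*=0$.

With high probability the fold contains at most $2q\alpha N+C\ell$ corrupted entries. So (6.2) gives $\|\mathcal X-\mathcal X^0\|_1\le\delta\theta N$. By (6.1) and the bound on used entries,

$$\|\mathbb E\mathcal X^0-(\mathcal T^*-c_0\mathbf 1)\|_1\le3\delta\theta N.$$

The tensor $\mathcal X^0$ is a linear combination of two Bernoulli tensors: the indicators of fold entries that fall in the window, and the indicators of the fold. Applying Lemma 7.3 to each gives

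$$\|\mathcal X^0-\mathbb E\mathcal X^0\|_{\mathbb K}\le\frac{Cs\ell N}{q|\hat b|}\sqrt{p_*/n}\le\delta\theta N.$$

Expand $\mathcal T^*$ in its Tucker bases. The core has $\ell_1$-norm at most $\nu^m\theta\sqrt N$, and the factors have entries at most $\nu/\sqrt d$. Thus $\mathcal T^*\in\nu^{2m}\theta\,\mathbb K$, and $\mathcal T^*-c_0\mathbf 1$ is feasible.

The difference $\mathcal E=\tilde{\mathcal T}-\mathcal T^*+c_0\mathbf 1$ lies in $4\nu^{2m}\theta\,\mathbb K$, so

$$\|\mathcal E\|_{\rm F}^2\le4\nu^{2m}\theta\|\mathcal E\|_{\mathbb K}\le C\nu^{2m}\delta\theta^2N.$$

Since $3m\ge2m+2$, the norm $\|\mathcal E\|_{\rm F}$ is at most a small constant times $\theta\sqrt N/\nu$. Multiplication by $\boldsymbol\Pi$ removes $c_0\mathbf 1$.

Let $\mathbf U_j$ contain the left singular vectors of $\mathcal M_j(\mathcal T^*\times_{k=1}^m\boldsymbol\Pi)$. Its rows have norm at most $2\nu/\sqrt d$. By the theorems of Weyl and Wedin, the algorithm selects exactly $r_j$ vectors. They lie within Frobenius distance $1/2$ of $\mathbf U_j\mathbf O_j$ for some orthogonal $\mathbf O_j$. Neither shrinking rows nor applying $\boldsymbol\Pi$ increases this distance. Hence

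$$\|\sqrt d\,\mathbf V_j-\mathbf U_j\mathbf O_j\|\le1/2,\qquad\|\mathbf V_j\|_{2,\infty}\le4\nu/d.\tag{6.4}$$

**Step 3: halving the error.** Suppose $\|\hat{\mathcal T}_i-\mathcal T^*\|_\infty\le\epsilon=2^{-i}\theta$ and the call does not halt. We have $\mathbf K_j(c_0\mathbf 1)=0$, because either $c_0=0$ or $\mathbf V_k^\top\mathbf 1=0$ for all $k$. So each entry of $\mathbf K_j(\hat{\mathcal T}_i+\mathcal X)-\mathbf K_j(\mathcal T^*)$ has the form

$$\sum_{\omega\in\text{slice}}w_\omega(\mathcal X_\omega-su_\omega+c_0),\qquad |w_\omega|\le(4\nu/d)^{m-1}.$$

The bracket has mean at most $\delta\epsilon+s\alpha_\omega/|\hat b|$ in absolute value on unused entries, and at most $2\epsilon$ on used entries. Also,

$$|\mathcal X_\omega|\le\frac{2s}{q|\hat b|},\qquad\operatorname{Var}\mathcal X_\omega\le \frac{Cs^2(p_*+\alpha_\omega)}{q\hat b^2}.$$

By Bernstein's inequality and (6.2), with high probability all these sums are bounded by

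$$C\nu^{m-1}\Big[\delta\epsilon+\frac{s}{|\hat b|}\Big(\alpha+\sqrt{\frac{\ell p_*}{\delta n}}+\frac{\ell}{\delta n}\Big)\Big]\le C\nu^{m-1}\delta\epsilon.$$

Each $\mathbf K_j$ has at most $\nu^{2m-2}$ columns. Lemma 7.4 with $\eta=C\nu^{2m-2}\delta\epsilon$ now gives

$$\|\hat{\mathcal T}_{i+1}-\mathcal T^*\|_\infty\le C\nu^{3m-1}\delta\epsilon\le\epsilon/2.$$

Every completed round halves the error bound. By Step 1, at least $l$ rounds are completed. ∎

### 6.2 Proof of Theorem 4.2

Put $k=D^{12}\le d^{0.3}$. In each case, $\mathbb P$ is the law of $DsX+S+Z$, where $X$ is a random field specified below and $S$ is the corruption supplied by Lemma 7.5.

**Step 1: the planted law under (a).** On $[2d]\times[d]^{m-1}$, let

$$X_\omega=\sqrt{2/k}\,\sum_{a=1}^k\cos\big(\varphi^a_{1,\omega_1}+\cdots+\varphi^a_{m,\omega_m}\big),\tag{6.5}$$

with independent uniform phases. By Lemma 7.6, this field is locally smooth.

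Suppose some index in some mode occurs in just one element $\omega$ of a set $H$. Then $X_\omega$ is independent of $X_{H\setminus\omega}$, so $H$ is inert in the sense of Section 7. Any other set of size $h\le D$ uses at most $h/2$ indices in each mode. There are at most $((2d)^{h/2}h^h)^m\le(D^{m+1}d^{m/2})^h$ such sets. Lemma 7.5 with $n=d^{m/2}$ proves (i).

**Step 2: the test under (a).** Split the first mode into two halves. For either half, put $\mathbf z_j^a=(e^{\mathrm i\varphi^a_{j,i}})_i\in\mathbb C^d$. The signal in that half is

$$Ds(2k)^{-1/2}\sum_a\big(\mathbf z_1^a\otimes\cdots\otimes\mathbf z_m^a+\bar{\mathbf z}_1^a\otimes\cdots\otimes\bar{\mathbf z}_m^a\big).$$

By Hoeffding's inequality, with probability $1-o(1)$ the normalized vectors $\mathbf z_j^a,\bar{\mathbf z}_j^a,\mathbf 1$ in each mode have pairwise inner products $O(\sqrt{\ell/d})$. Their Gram matrix is then $\mathbf I+o(1)$ in operator norm. So every matricization, before and after centering, has rank $2k$ and nonzero singular values $(1+o(1))Ds\sqrt{N/(2k)}$. The entries are at most $\sqrt2D^7s\le\theta$ in absolute value. Both halves therefore lie in $\mathbb U^\circ(\theta,D^{14})$, and they share their mode-2 subspace.

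Run the estimator on each half. For the second half, apply a uniformly random permutation to mode 2 beforehand and undo it afterwards. Let $\mathbf P_1,\mathbf P_2$ project on the top $2k$ mode-2 singular vectors of the two outputs. Reject $\mathbb Q$ if $\operatorname{tr}(\mathbf P_1\mathbf P_2)\ge k$.

Under $\mathbb P$, both relative Frobenius errors are $O(1/D)$ with probability at least $0.8-o(1)$. Then $\|\mathbf P_1-\mathbf P_2\|_{\rm F}^2=O(k/D^2)$, and the test rejects.

Under $\mathbb Q$, the permuted data are independent of the permutation. Averaging over the permutation gives $\mathbb E\operatorname{tr}(\mathbf P_1\mathbf P_2)\le1+4k^2/(d-1)$. The size is therefore $O(1/k)$.

**Step 3: the planted law under (b).** Draw uniform sign vectors $\mathbf u_j^a\in\{\pm1\}^d$ for $j\le m$ and $a\le k$. For $\omega=(\omega_2,\dots,\omega_m)$, define the unit vector

$$\mathbf x_\omega=k^{-1/2}\Big(\prod_{j\ge2}\mathbf u_j^a[\omega_j]\Big)_{a\le k}.$$

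By Hoeffding's inequality we may fix signs with two properties. In each mode, the normalized vectors $\mathbf u_j^a,\mathbf 1$ have pairwise inner products $O(\sqrt{\ell/d})$. Also, distinct $\mathbf x_\omega$ have inner products at most $D^{-5}$ in absolute value.

For an orthogonal matrix $\mathbf O$ and $\mathbf g\sim{\rm N}(0,\mathbf I_k)$, set

$$X_{1,\omega}=\langle\mathbf g,\mathbf x_\omega\rangle,\qquad X_{2,\omega}=\langle\mathbf O\mathbf g,\mathbf x_\omega\rangle.$$

For all $\mathbf O$ outside a set of Haar measure $o(1)$, all correlations in this field are at most $D^{-5}$ in absolute value. There are at most $(2d^{m-1})^h$ index sets of size $h$. For each such $\mathbf O$, Lemmas 7.6 and 7.5 with $n=d^{m-1}$ prove (i).

**Step 4: the test under (b).** Consider the random tensor

$$\mathcal T_{i,\omega}=\Big\langle\frac{\theta}{2\sqrt k}\big(\mathbf u_1^a[i]\big)_{a\le k}+Ds\,\mathbf g_i,\ \mathbf x_\omega\Big\rangle,$$

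with i.i.d. $\mathbf g_i\sim{\rm N}(0,\mathbf I_k)$. Since $Ds\le\theta/(D\sqrt k)$, the following hold with probability $1-o(1)$. Its entries are at most $\theta$ in absolute value. Its matricizations have rank $k$ and nonzero singular values $(1+o(1))\theta\sqrt N/(2k)$, before and after centering. Thus $\mathcal T\in\mathbb U^\circ(\theta,D^{14})$.

Given one half of the input, place it in a uniformly random slice $i$. Fill the other slices with independent copies of a planted half, add the deterministic part of $\mathcal T$, and run the estimator. Subtract the deterministic part from slice $i$ of the output, divide by $Ds$, and regress on $\mathbf x_\omega$. Call the results for the two halves $\hat{\mathbf g}_1,\hat{\mathbf g}_2$. Reject $\mathbb Q$ if

$$\langle\mathbf O\hat{\mathbf g}_1,\hat{\mathbf g}_2\rangle>\tfrac12\|\hat{\mathbf g}_1\|\|\hat{\mathbf g}_2\|.$$

Under $\mathbb P$, the index $i$ is independent of the assembled instance. If the estimator succeeds, its mean squared error on slice $i$ is at most $Ds^2$, except with probability $1/D$. The average of $k\mathbf x_\omega\mathbf x_\omega^\top$ over $\omega$ is $\mathbf I+o(1)$. Hence

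$$\|\hat{\mathbf g}_1-\mathbf g\|^2+\|\hat{\mathbf g}_2-\mathbf O\mathbf g\|^2=O(k/D)$$

with probability at least $0.8-o(1)$. Since $\|\mathbf g\|^2=(1+o(1))k$ with probability $1-o(1)$, the test has the stated power for every $\mathbf O$.

Under $\mathbb Q$, the law of $(\hat{\mathbf g}_1,\hat{\mathbf g}_2)$ does not depend on $\mathbf O$. The size averaged over Haar $\mathbf O$ is therefore $O(1/k)$. Fix an $\mathbf O$ from Step 3 for which the size is $o(1)$. ∎

## 7 Technical Lemmas

**Lemma 7.1 (Splitting the score).** *Let $\psi=\mathbb E[G\mid Z+sG]$ and $x=\Phi(s,n)^2/n$. Then $\psi=\psi_1+\psi_2$ for centered functions $\psi_1,\psi_2$ of $Z+sG$ with*

$$\mathbb E\psi_1^2\le16x\log(e/x),\qquad\mathbb E|\psi_2|\le8\alpha\Phi(s,n).$$

*Proof.* Let $t_+=\inf\{t\ge0:\mathbb E[\psi1\{\psi>t\}]\le2\alpha\Phi\}\in[0,\infty]$. For $0<t<t_+$, definition (2.1) with $A=\{\psi>t\}$ gives

$$t\,\mathbb P(\psi>t)\le\mathbb E[\psi1\{\psi>t\}]\le2\sqrt{x\,\mathbb P(\psi>t)}.$$

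Define $t_-$ in the same way for $-\psi$, and put $\psi_0=\psi1\{-t_-\le\psi\le t_+\}$. Then $\mathbb E|\psi-\psi_0|\le4\alpha\Phi$.

Since $\mathbb E\psi^4\le3$, we have $\mathbb P(|\psi_0|>t)\le\min\{1,8x/t^2,3/t^4\}$. Integrating, with breaks at $x^{1/2}$ and $x^{-1/2}$, gives $\mathbb E\psi_0^2\le16x\log(e/x)$. Finally, center $\psi_0$ and $\psi-\psi_0$. ∎

**Lemma 7.2 (Nearly optimal windows respond linearly).** *Let $1\le n\le d^m$. Let $\Psi$ be $\Phi(s,n)$ or $\Phi^\circ(s,n)$, and write $p=p_A$ for a window of the corresponding class. Suppose $\Psi\ge K\ge1$ and*

$$|p'(t_0)|\ge K^{-1}\Psi\big(\alpha+\sqrt{p(t_0)/n}\big).$$

*Then $|p'(t_0)|\le C\sqrt\ell\,p(t_0)$. Moreover, for $|t-t_0|\le\tau:=c/\sqrt\ell$,*

$$\tfrac12\le p(t)/p(t_0)\le2,\qquad|p''(t)|\le CK\ell^{5/2}|p'(t_0)|.$$

*Proof.* The derivative $p^{(j)}(t)$ is the integral of the $j$-th Hermite polynomial of $G$ over an event of probability $p(t)$. Hölder's inequality, and Jensen's inequality applied to $e^{\lambda G}$, give

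$$|p^{(j)}|\le\sqrt{j!},\qquad|p'|\le3^{1/4}p^{3/4},\qquad|p'|\le p\sqrt{2\log(1/p)}.\tag{7.1}$$

The hypothesis gives $|p'(t_0)|\ge\sqrt{p(t_0)/n}$. By the second bound in (7.1), both $p(t_0)$ and $|p'(t_0)|$ are at least $d^{-C}$. The third bound now gives the first assertion. It also shows that $\sqrt{2\log(1/p)}$ is 1-Lipschitz, which gives the bound on $p(t)/p(t_0)$.

Translation invariance implies, on the same interval,

$$|p'(t)|\le\Psi\big(\alpha+\sqrt{p(t)/n}\big)\le2K|p'(t_0)|.$$

Let $P$ be the Taylor polynomial of $p'$ at $t_0$, of degree $j=\lceil C\ell\rceil$. By (7.1), both $|p'-P|$ and $|p''-P'|$ are at most $3\tau^j\le|p'(t_0)|$ on the interval. Markov's inequality for polynomials gives $\sup|P'|\le j^2\tau^{-1}\sup|P|$ there. This proves the bound on $p''$. ∎

The next lemma is a form of the random XOR refutation bound of Allen et al. (2015) and Barak and Moitra (2016). We include a proof of the version needed here.

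**Lemma 7.3.** *Let $\mathcal B$ have independent Bernoulli entries with means at most $p$, where $p\ge d^{-m/2}$. With high probability, $\|\mathcal B-\mathbb E\mathcal B\|_{\mathbb K}\le C\ell\sqrt p\,d^{3m/4}$.*

*Proof.* By Talagrand's inequality, with high probability the norm is at most twice its mean plus $C(\sqrt{\ell pN}+\ell)$. By symmetrization, it suffices to bound $\mathbb E\|\mathcal W\|_{\mathbb K}$, where $\mathcal W$ is $\mathcal B$ with independent random signs.

We use the matrix Khintchine inequality for random signs $\varepsilon_i$ and matrices of dimension $d^{O(1)}$:

$$\mathbb E\Big\|\sum_i\varepsilon_i\mathbf A_i\Big\|\le C\sqrt\ell\max\Big\{\Big\|\sum_i\mathbf A_i\mathbf A_i^\top\Big\|,\Big\|\sum_i\mathbf A_i^\top\mathbf A_i\Big\|\Big\}^{1/2}.$$

Put $h=d^{\lfloor m/2\rfloor}$. For even $m$, flatten $\mathcal W$ to an $h\times h$ matrix $\mathbf W$. Then $\|\mathcal W\|_{\mathbb K}\le h\|\mathbf W\|$ and $\mathbb E\|\mathbf W\|\le C\sqrt{\ell(ph+\ell)}$, which suffices.

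For odd $m$, flatten the slices of the last mode to $h\times h$ matrices $\mathbf W_1,\dots,\mathbf W_d$. Cauchy–Schwarz for $\tilde{\mathbb E}$ gives

$$\|\mathcal W\|_{\mathbb K}^2\le d\big(\|\mathcal B\|_1+h^2\|\mathbf M\|\big),$$

where $\mathbf M$ is $\sum_i\mathbf W_i\otimes\mathbf W_i$ with the terms $\mathcal W_\omega^2$ removed. Decoupling bounds $\mathbb E\|\mathbf M\|$ by $4\mathbb E\|\sum_i\mathbf W_i\otimes\mathbf W_i'\|$, where the primes denote an independent copy.

Let $n_i(a)$ count the nonzero entries of $\mathbf W_i$ in the row or column $a$, and define $n_i'(a')$ likewise. Applying Khintchine's inequality first to the signs of $\mathcal W$ and then to those of $\mathcal W'$ gives

$$\mathbb E\|\mathbf M\|\le C\ell\,\mathbb E\max_{a,a'}\Big(\sum_in_i(a)n_i'(a')\Big)^{1/2}.$$

Apply Bernstein's inequality to $\mathcal B$, and then conditionally to $\mathcal B'$. The inner sums are at most $C(p^2h^2d+\ell ph+\ell^2)\le C\ell^2p^2d^m$, except with probability $d^{-C}$. Hence $\mathbb E\|\mathcal W\|_{\mathbb K}^2\le C\ell^2pd^{3m/2}$. ∎

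**Lemma 7.4 (Entrywise stability of the retraction).** *Suppose (6.4) holds and $\max_j\|\mathbf K_j(\mathcal W)-\mathbf K_j(\mathcal T^*)\|_{2,\infty}\le\eta\le c\theta/\nu$. Then $\|\mathsf R(\mathcal W)-\mathcal T^*\|_\infty\le C\nu^{m+1}\eta$.*

*Proof.* Use stars for quantities computed from $\mathcal T^*$. By (6.4) and $\boldsymbol\Pi\mathbf V_j=\mathbf V_j$,

$$\lambda_{r_j}(\mathcal M_j(\mathcal C^*))\ge2^{-m}\theta/\nu,\qquad\|\mathcal C^*\|_{\rm F}+\|\mathbf K_j^*\|_{2,\infty}\le C\theta.$$

In particular, $\mathbf V_j^\top$ is invertible on the mode-$j$ subspace of $\mathcal T^*$. Its inverse $\mathbf B_j^*$ satisfies $\mathcal T^*=\mathcal C^*\times_{j=1}^m\mathbf B_j^*$ and $\mathbf K_j^*=\mathbf B_j^*\mathcal M_j(\mathcal C^*)$. So $\|\mathbf B_j^*\|_{2,\infty}\le C\nu$.

Since $\mathcal M_j(\mathcal C)=\mathbf V_j^\top\mathbf K_j$, we have $\|\mathcal C-\mathcal C^*\|_{\rm F}\le2\eta$. Thus $\mathcal M_j(\mathcal C)$ has full row rank, and its pseudo-inverse has norm at most $C\nu/\theta$. For $\mathbf B_j=\mathbf K_j\mathcal M_j(\mathcal C)^\dagger$,

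$$\mathbf B_j-\mathbf B_j^*=\big(\mathbf K_j-\mathbf K_j^*-\mathbf B_j^*\mathcal M_j(\mathcal C-\mathcal C^*)\big)\mathcal M_j(\mathcal C)^\dagger.$$

Its rows have norm at most $C\nu^2\eta/\theta\le C\nu$. Replacing the core and the $m$ factors one at a time gives the result. ∎

The last two lemmas use the setting of Theorem 4.2. Call a quantity *negligible* if it is $O(e^{-cD^2})$ for some $c>0$. Since $D\ge\ell^2$, it stays negligible after multiplication by $d^{O(D)}$.

Let $X$ be a field on at most $2N$ indices. Suppose its entries have a common density $\pi$, with $\mathbb P(|X_\omega|>t)\le2e^{-t^2/4}$. Call $X$ *locally smooth* if, for every index set $H$ with $1\le|H|\le D$, the vector $X_H$ has a density $\pi_H$ such that:

- **(S1)** $\pi_H\le D^{7|H|}\pi^{\otimes H}$ on $[-D,D]^H$.
- **(S2)** The integral of the Fourier transform $|\hat\pi_H(t)|$ over $\{\|t\|_\infty>D\}$ is negligible, uniformly in $H$.

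Call $H$ *inert* if some $X_\omega$ with $\omega\in H$ is independent of $X_{H\setminus\omega}$.

**Lemma 7.5 (Low-degree bound for arbitrary noise).** *Let $X$ be locally smooth and $1\le n\le N$. Suppose that at most $(D^{m+1}n)^h$ sets of each size $h\le D$ are not inert, and that $\Phi(s,n)\le D^{-m-13}$. Then there is a corruption $S$, acting on each entry independently with probability at most $\alpha$ given $X$, such that the law $\mathbb P$ of $DsX+S+Z$ satisfies (4.1).*

*Proof.* Rescale so that $Ds=1$, and write $f=f_s$. Since $f'=-D\psi f$, Lemma 7.1 gives $f'=u+v$ with

$$\int u=\int v=0,\qquad\int u^2/f\le D^{-2m-23}/n,\qquad\|v\|_1\le8D^{-m-12}\alpha.$$

*Step 1: the corruption.* Fix an even Schwartz function $k_0$ whose Fourier transform equals $e^{t^2/2}$ on $[-1,1]$. Put $\kappa_0(y)=Dk_0(Dy)$ and $\kappa=\kappa_0*{\rm N}(0,s^2)$. Then $\hat\kappa=1$ on $[-D,D]$. Also, $\kappa$ is a rescaling of a fixed Schwartz function, so $\|\kappa\|_1\le C$.

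Let $\rho$ be the density proportional to $(1+y^2)^{-2}$, and put

$$\Gamma_x(y)=\int_{-\infty}^y\big(\kappa_0(z-x)-\rho(z)\big)\,dz.$$

For $|x|\le D$, we have $|\Gamma_x(y)|\le\bar\Gamma(y):=CD^3(1+|y|)^{-3}$. Integration by parts gives

$$F*\kappa(\cdot-x)=f*\rho+(u+v)*\Gamma_x.$$

Define

$$c_x=|v|*\bar\Gamma-1\{|x|\le D\}\,v*\Gamma_x.$$

This function is nonnegative. Its mass $a=\|v\|_1\|\bar\Gamma\|_1\le\alpha$ does not depend on $x$. Given $X_\omega=x$, with probability $a/(1+a)$ replace the entry by a draw from $c_x/a$. The entry then has law

$$P_x=(F_x+c_x)/(1+a).$$

Compare it with the signed density $\tilde P_x=(F*\kappa(\cdot-x)+c_x)/(1+a)$, in which the terms $v*\Gamma_x$ cancel. Put

$$w=(f*\rho+|v|*\bar\Gamma)/(1+a),\qquad r=|u|*\bar\Gamma.$$

Then $|\tilde P_x-w|\le r$ for $|x|\le D$. Cauchy–Schwarz gives $r^2\le(f*\rho)\big((u^2/f)*(\bar\Gamma^2/\rho)\big)$, so

$$\int r^2/w\le2\int u^2/f\int\bar\Gamma^2/\rho\le\eta:=CD^{-2m-17}/n.$$

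*Step 2: the signal does not distinguish $P$ from $\tilde P$.* Let $*_\omega$ denote convolution in the coordinate $\omega\in H$. By (S2) and Fourier inversion, $\pi_H-\kappa*_\omega\pi_H$ is uniformly bounded by a negligible number $\tau$.

Its $L^1$-norm is negligible too. Use the uniform bound on the box where $|x_\omega|\le\tau^{-1/2}$ and the other coordinates lie in $[-D,D]$. Outside this box, use the tails of $\pi$ and $\kappa$.

Applying the kernel $P-\tilde P$ to coordinate $\omega$ of $\pi_H$ gives $F*_\omega(\pi_H-\kappa*_\omega\pi_H)/(1+a)$. This therefore has negligible total variation.

Let $\bar P=\mathbb EP_{X_\omega}$ be the marginal density of an entry. Let $\tilde P_\circ=\mathbb E[\tilde P_{X_\omega}\mid|X_\omega|\le D]$. Then $\|\bar P-\tilde P_\circ\|_1$ is negligible, and $|\tilde P_\circ-w|\le r$. For the set $B=\{\bar P<w/2\}$, it follows that

$$w(B)/2\le\sqrt{\eta\,w(B)}+\text{negligible}.$$

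Hence $\bar P(B)\le w(B)\le C\eta$.

*Step 3: the Hoeffding components.* Let $L_H=d\mathbb P_H/d\mathbb Q_H$ and $\hat L_H=\sum_{H'\subset H}(-1)^{|H\setminus H'|}L_{H'}$. Then

$$\hat L_H\,\mathbb Q_H=\mathbb E\bigotimes_{\omega\in H}(P_{X_\omega}-\bar P).$$

This vanishes if $H$ is inert, and in that case we put $M_H=0$. Otherwise, define a kernel $R$ and a function $M_H$ by

$$R_x=1_B(P_x-\bar P)+1_{B^c}(\tilde P_x-\tilde P_\circ),\qquad M_H\,\mathbb Q_H=\mathbb E\Big[1\{\|X_H\|_\infty\le D\}\bigotimes_{\omega\in H}R_{X_\omega}\Big].$$

All these kernels have total variation at most $C$. Replace $P-\bar P$ by $R$ one coordinate at a time using Step 2, and then insert the indicator. This shows that $\|\hat L_H-M_H\|_{L^1(\mathbb Q)}$ is negligible.

Moreover, $\int_{-D}^D|R_x|\pi(x)\,dx\le2\bar P1_B+2r1_{B^c}$. So (S1) gives

$$\|M_H\|_{L^2(\mathbb Q)}^2\le\Big(D^{14}\Big(4\bar P(B)+8\int r^2/w\Big)\Big)^{|H|}\le(CD^{14}\eta)^{|H|}.$$

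By the counting hypothesis,

$$\sum_{1\le|H|\le D}\|M_H\|_{L^2(\mathbb Q)}^2\le\sum_{h\ge1}(CD^{-m-2})^h=o(1).$$

*Step 4: removing the $L^1$ errors.* We condition the planted law, as in Bandeira et al. (2022). By (S1), $\mathbb P_H\le D^{7D}\mathbb Q_H$ up to a measure of negligible mass. Hence the event

$$\mathfrak E=\{L_H\le2D^{7D}\text{ for all }|H|\le D\}$$

fails with negligible $\mathbb P$-probability. Let $\mathbb P'=\mathbb P(\cdot\mid\mathfrak E)$.

The marginal likelihood ratios of $\mathbb P'$ on sets of size at most $D$ are at most $4D^{7D}$. Its components $\hat L_H'$ are thus bounded by $d^{O(D)}$, and they differ negligibly from $M_H$ in $L^1(\mathbb Q)$. It follows that

$$\|\hat L_H'\|_2^2\le\|\hat L_H'\|_2\|M_H\|_2+\text{negligible}.$$

Therefore $\sum_{1\le|H|\le D}\|\hat L_H'\|_2^2=o(1)$.

For $g$ of coordinate degree at most $D$, orthogonality of the Hoeffding decomposition and Cauchy–Schwarz give

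$$|\mathbb E_{\mathbb P'}g-\mathbb E_{\mathbb Q}g|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}g}.$$

Finally, $|\mathbb E_{\mathbb P'}g-\mathbb E_{\mathbb P}g|^2\le\operatorname{Var}_{\mathbb P}(g)\,\mathbb P(\mathfrak E^c)/\mathbb P(\mathfrak E)$. Together these give (4.1). ∎

**Lemma 7.6 (Two locally smooth fields).** *The field (6.5) with $k=D^{12}$ is locally smooth. So is any centered Gaussian field on at most $2N$ indices with unit variances and correlations at most $D^{-5}$ in absolute value.*

*Proof.* In the Gaussian case, the covariance of $X_H$ is within $D^{-4}$ of the identity in operator norm. Since $\|x\|^2\le D^3$ on the cube, the density ratio in (S1) is bounded by a constant. Also $|\hat\pi_H(t)|\le e^{-\|t\|^2/4}$, which gives (S2).

For (6.5), write $X_H=k^{-1/2}\sum_a\xi^a$ with i.i.d. vectors $\xi^a$. Their coordinates are centered, pairwise independent, of variance one and bounded by $\sqrt2$. Hoeffding's inequality gives the required tail bound.

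*Step 1: the characteristic function.* We claim that

$$|\mathbb Ee^{\mathrm i\langle t,\xi\rangle}|\le(1+\|t\|_\infty^2)^{-c}.\tag{7.2}$$

Choose $\omega$ with $|t_\omega|=\|t\|_\infty$, and integrate over the phase $\varphi_{1,\omega_1}$. The left side of (7.2) is then at most $\mathbb E|J_0(\sqrt2|\zeta|)|$, where

$$\zeta=\sum_{\omega'\in H:\ \omega_1'=\omega_1}t_{\omega'}\prod_{j\ge2}e^{\mathrm i\varphi_{j,\omega_j'}}.$$

Here $J_0$ is the Bessel function, which satisfies $|J_0(x)|\le(1+x^2)^{-c}$.

For complex $z\ne0$ and $z'$, and $0<\eta<1$, we have $\mathbb P(|ze^{\mathrm i\varphi}+z'|\le\eta|z|)\le\eta/2$. Apply this successively to $\varphi_{2,\omega_2},\dots,\varphi_{m,\omega_m}$. It gives

$$\mathbb P\big(|\zeta|\le\eta^{m-1}|t_\omega|\big)\le m\eta/2.$$

The choice $\eta=1/m$ bounds the left side of (7.2) by $1-c\min\{t_\omega^2,1\}$. For $|t_\omega|>1$, the choice $\eta=|t_\omega|^{-1/m}$ bounds it by $C|t_\omega|^{-c}$. These two bounds imply (7.2).

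*Step 2: proof of (S2).* By (7.2), $|\hat\pi_H(t)|\le(1+\|t\|_\infty^2/k)^{-ck}$. Also,

$$\int(1+\|t\|_\infty^2/k)^{-D}dt\le\prod_{\omega\in H}\int(1+t_\omega^2/k)^{-1}dt_\omega\le(4\sqrt k)^{|H|}.\tag{7.3}$$

The integral in (S2) is thus at most $(1+D^2/k)^{-ck/2}(4\sqrt k)^D$, which is negligible.

*Step 3: proof of (S1).* Write $X_H=X'+X''$, where $X''$ consists of the last $\lceil D/c\rceil$ summands and $c$ is the constant in (7.2). By (7.2), (7.3) and Fourier inversion, $X''$ has a density bounded by $D^{6|H|}$. Also $\|X''\|_\infty\le CD^{-5}$.

Let $x\in[-D,D]^H$. Then $\|x\|_1^3\le\sqrt k$, so a third-order expansion of the moment generating function gives $\mathbb Ee^{\langle x,X'\rangle}\le Ce^{\|x\|^2/2}$. Therefore

$$\pi_H(x)\le D^{6|H|}\,\mathbb P\big(\langle x,X'\rangle\ge\|x\|^2-1\big)\le CD^{6|H|}e^{-\|x\|^2/2}.$$

It remains to bound $\pi$ from below. We use Richter's (1957) local limit theorem. For i.i.d. bounded, centered, unit-variance variables with a bounded continuous density, the normalized sum of $k$ terms has density $1+o(1)$ times the standard normal density, uniformly for $|x|=o(k^{1/6})$.

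Group our summands in threes. Each group has an integrable characteristic function, since $J_0(x)=O(|x|^{-1/2})$, and hence a bounded continuous density. The theorem gives $\pi(x)\ge ce^{-x^2/2}$ for $|x|\le D=k^{1/12}$. This proves (S1). ∎
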